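# Optimal estimation of sparse topic models with arbitrarily many topics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a topic model, the expected word frequencies of $n$ documents factor into a word-topic matrix $A$ and a topic-document matrix $W$. The known rates for estimating $A$ from anchor words require $W$ to have rank $K$, the number of topics, and they deteriorate as the rarest topic becomes rarer. We remove both restrictions when each word belongs to at most $s$ topics. Only sets of $\mathrm{poly}(s)$ topics need to be well conditioned.

We give a polynomial-time procedure that knows neither $K$ nor any anchor word. It finds every topic sufficiently above the noise level, reports no false topic, and estimates each topic at a rate governed by that topic's own share of the corpus. The number of topics may be exponential in $n$ or infinite, and the topics need not be vertices of the cloud of words.

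We also determine the minimax rate for a single topic. It exceeds the known average rate per topic by a factor $\sqrt s$, and the procedure attains it for sufficiently frequent topics.

## 1 Introduction

A topic model describes $n$ documents over a vocabulary of $p$ words through $K$ latent topics (Hofmann, 1999; Blei et al., 2003). Document $i$ consists of $N$ independent tokens drawn from the $i$th column of
$$\Pi=AW. \tag{1}$$
The columns of $A$ and $W$ are probability vectors. The column $A_{\cdot k}$ is the word distribution of topic $k$, and the row $W_{k\cdot}$ lists the weights of that topic in the documents. The goal is to estimate $A$. We take $N\ge2$ even, and allow $p$ and $K$ to be countably infinite.

Many estimators with guarantees use *anchor words*, which occur in only one topic (Donoho and Stodden, 2004; Arora, Ge and Moitra, 2012). Optimal rates were obtained for fixed $K$ by Ke and Wang (2024) and for growing $K$ by Bing, Bunea and Wegkamp (2020a). Bing, Bunea and Wegkamp (2020b), the starting point of this paper, treat sparse $A$. Given the anchors, they estimate $A$ with an average $\ell_1$ error per topic of order $\sqrt{\|A\|_0/(nN)}$, up to a logarithm, and they prove this optimal. Later rates are due to Wu, Zhang and Cai (2023), Tran, Liu and Donnat (2023), and Fan, Ke and Shi (2026).

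All these results assume that $W$ has rank $K$, and their bounds depend on its conditioning. This excludes $K>n$, as when a few deeply sequenced samples contain many organisms. It also excludes corpora with a long tail of rare topics, such as those described by the hierarchical Dirichlet process (Teh et al., 2006). One topic that is too rare to learn voids the guarantee for all the others.

For general $A$ the obstacle is real. Ding, Ishwar and Saligrama (2015) show that consistent estimation requires affinely independent topics, and that detecting the anchors requires each topic to be an extreme point. We show that neither requirement remains under the following form of sparsity.

**Assumption 1.** Each row of $A$ has at most $s$ nonzero entries. Each topic $k$ has an anchor word $a_k$, and its probability $\alpha_k=A_{a_kk}$ satisfies $A_{jk}\le\rho\alpha_k$ for all $j$, where $\rho\ge1$.

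### 1.1 Our contributions

**Estimation without a rank condition.** Theorem 4 bounds the error of each topic separately, with no dependence on $K$, on $p$ or on the frequency of the rarest topic. The estimator solves polynomially many linear programs. It needs no gap between anchors and words that are nearly anchors.

**The minimax rate for a single topic.** For a topic spread over about $v$ words and observed in about $M$ tokens, Theorem 1 and Corollary 5 give the rate $\sqrt{sv\log(nN)/M}$. The factor $\sqrt s$ does not appear in the average rate.

**Infinitely many topics.** Corollary 6 covers Dirichlet process weights and arbitrary mixtures of them. For any fixed $N\ge2$, topics of frequency $\gamma_k$ are estimated simultaneously at the rates $(n\gamma_k)^{-1/2}$, up to a logarithm.

**More topics than documents.** Corollary 7 shows that $\mathrm{poly}(s)\log K$ long documents can suffice to learn all $K$ topics. For bounded $s$, the rate is that of Bing et al. (2020b).

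### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm and $L=\log(nN)$. The letters $C$ and $C_1$ denote large absolute constants, and $\lesssim$ hides such a constant. Let $u_k=W_{k\cdot}/\|W_{k\cdot}\|$, with $u_k=0$ for a zero row. Define
$$\Gamma_{kl}=\langle u_k,u_l\rangle,\qquad G=\tfrac{N^2}{4}\Pi\Pi^\top,\qquad B_{jk}=\tfrac N2A_{jk}\|W_{k\cdot}\|,\qquad \nu_k=B_{a_kk}.$$
Thus $\Gamma$ contains the cosines between topics, $G$ contains expected co-occurrence counts, and $B$ is a column rescaling of $A$. The number $\nu_k=\sqrt{G_{a_ka_k}}$ measures the strength of topic $k$.

## 2 Minimax lower bound for a single topic

For integers $s,v,m$, let $\mathcal P(s,v,m)$ consist of the pairs $(A,W)$ with finitely many topics such that:

- the entries of $A$ are at most $1/v$, with at most $s$ nonzero entries per row and $3v$ per column;
- each topic has an anchor with $\alpha_k\ge1/(2v)$, and $a_1=1$;
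- $\|W_{k\cdot}\|^2\ge m$, $\ \max_jG_{ja_k}\le2\nu_k^2$ and $\sum_{l\ne k}\Gamma_{kl}\le1/2$ for all $k$.

The condition $a_1=1$ fixes the label of the first topic and reveals its anchor.

**Theorem 1.** If $s\ge2$, $v\ge2s$ and $n\ge4sm$, then
$$\inf_{\hat A_{\cdot1}}\ \sup_{\mathcal P(s,v,m)}\mathbb P\left\{\|\hat A_{\cdot1}-A_{\cdot1}\|_1\ge\frac19\min\left(1,\sqrt{\frac{sv\log(1+v/s^2)}{mN}}\right)\right\}\ge\frac14 .$$

**Remark.** An observer who sees the topic of every token achieves the rate $\sqrt{v/(mN)}$. The extra factor arises because the anchors of $s-1$ other topics can each hide among words that carry a small amount of topic 1. The resulting errors all point in the same direction and add up.

## 3 Estimation of $A$

### 3.1 Recovery of $A$ in the noise-free case

When $K>n$, the rows of $\Pi$ satisfy many linear relations that the rows of $A$ do not. However, the *short* relations are the same for both matrices, and they determine $A$.

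**Proposition 2.** Suppose that Assumption 1 holds and that any $s^2+1$ or fewer rows of $W$ are linearly independent. A word with a nonzero row is an anchor if and only if its row of $\Pi$ is not a nonnegative combination of at most $s$ rows that are not parallel to it. Consequently, $\Pi$ determines $A$ up to the order of its columns.

*Proof.* Let $j$ be an anchor of topic $k$, and suppose $\Pi_{j\cdot}=\sum_ct_c\Pi_{c\cdot}$ with at most $s$ terms, all $t_c>0$. At most $s^2+1$ topics are involved, so $A_{j\cdot}=\sum_ct_cA_{c\cdot}$. By nonnegativity each $A_{c\cdot}$ is supported on $\{k\}$, so the rows are parallel.

Any other word is a combination of at most $s$ anchors, and by independence none of them is parallel to it. Finally, choose one anchor from each parallel class. Each row of $\Pi$ is a unique $s$-sparse combination of these rows, and normalizing the columns of coefficients gives $A$. ∎

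A condition of this kind is necessary. Suppose that $W$ has no zero row and that $z^\top W=0$ with $0<\|z\|_0\le s+1$. If two rows of $A$ equal $\varepsilon z^+$ and $\varepsilon z^-$, then exchanging them leaves $\Pi$ unchanged.

### 3.2 Estimation of $A$ in the noisy case

Searching over all short relations takes time $p^{s}$. We replace this search by linear programs. The procedure takes as input $s$, $\rho$, a conditioning parameter $\kappa\in(0,1]$, a noise level $\sigma$ and a threshold $\theta$. Put
$$R=\rho s,\qquad Q=\rho s/\kappa,\qquad \tau=6000\,Q^6\sigma,\qquad \omega=Q^2\tau .$$

Split each document at random into two halves, with count matrices $Y$ and $Y'$. Define
$$\hat G=\tfrac12\big(YY'^\top+Y'Y^\top\big),\qquad \hat\ell_c=\sqrt{\hat G_{cc}}+\sigma .$$
The plausible representations of word $j$ in terms of the vocabulary form the polyhedron
$$\mathcal F_j=\Big\{t\ge0:\ \|t\|_1\le R,\ \ \Big|\sqrt{(\hat Gt)_b}-\sqrt{\hat G_{bj}}\Big|\le2\sigma\sqrt R\ \text{ for all words } b\Big\}. \tag{2}$$

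Call two distinct words $a,b$ *far* if $\hat G_{ab}\le(1-\kappa/2)\hat\ell_a\hat\ell_b$. Call a word $j$ *mixed* if there are far words $a,b$, a vector $t\in\mathcal F_j$ and a number $\mu\ge\tau$ such that
$$t_a\hat\ell_a\ge\mu,\qquad t_b\hat\ell_b\ge\mu,\qquad \sum_{c\ne a,b}t_c\hat\ell_c\le2s\mu. \tag{3}$$
For each triple $(j,a,b)$ this is a linear feasibility problem. The last constraint is the convex substitute for shortness. It bounds all the remaining terms by a multiple of the *smaller* of the two chosen terms.

> **Algorithm 1.**
>
> 1. Let $U$ be the set of words $j$ that are not mixed and satisfy $\max_b\hat G_{bj}\le4\rho\hat\ell_j^2$.
> 2. Among the words of $U$ with $\hat\ell_j\ge20Q\tau$, link two words if they are not far. Keep the connected components that contain a word with $\hat\ell_j\ge21\omega$. Each kept component $\hat I_k$ yields one topic.
> 3. Let $\mathcal F_j^*$ contain those $t\in\mathcal F_j$ supported on $U$ whose cost $\langle t,\hat\ell\rangle$ is within $12\omega$ of the least cost of such a vector.
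> 4. For each $\hat I_k$, compute
> $$\phi_c=\min_{t\in\mathcal F_c^*}\sum_{b\in\hat I_k}t_b\hat\ell_b\quad(c\in\hat I_k),\qquad \hat B_{jk}=\max_{t\in\mathcal F_j^*}\sum_{c\in\hat I_k}t_c\phi_c\quad(\text{all }j).$$
> 5. Return $\hat A_{\cdot k}$, the vector $(\hat B_{\cdot k}-\theta)_+$ scaled to unit sum. A zero vector is left unchanged.

Step 4 avoids deciding which word of $\hat I_k$ is the anchor. Up to a common factor close to one, $\phi_c$ is a lower bound on the amount of topic $k$ in word $c$. This bound is nearly exact for the true anchor. The maximum therefore does as well as the true anchor would, and it cannot overshoot by much.

### 3.3 Comparison with existing methods

**Comparison with Bing et al. (2020b).** Their estimator regresses each word on given anchors, and it adapts to the sparsity without knowing it. Its analysis needs $WW^\top$ to be positive definite. It also needs each anchor to occur about $\log(n\vee p)$ times per document on average, which forces $K\lesssim N$. Algorithm 1 needs none of these conditions, but it is slower and requires a bound on $s$.

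**Comparison with vertex hunting.** Step 1 is related to the robust loner test of Arora, Ge, Kannan and Moitra (2012), and to sparse self-representation (Elhamifar and Vidal, 2013). The loner test and the facet method of Abdolali and Gillis (2021) allow rank deficiency, but they need each topic to be a vertex.

That requirement can fail in simple cases. Let $r$ subtopics have weight $1/2$ on disjoint, equal blocks of documents, and let a parent topic have weight $1/2$ everywhere. The parent lies in the cone of the subtopics, so it is not a vertex. Yet any $q$ of these topics have a cosine matrix with eigenvalues at least $1-\sqrt{q/r}$, and Theorem 4 applies for large $r$.

**Other related work.** Dictionary learning allows $K>n$, but typically needs random supports or many observations per support (Arora, Bhaskara, Ge and Ma, 2014; Hillar and Sommer, 2015). The constraints (2) and Step 3 borrow from the Dantzig selector (Candès and Tao, 2007) and its version for noisy designs (Rosenbaum and Tsybakov, 2010). The approximate inverse in (5) below follows Javanmard and Montanari (2014).

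## 4 Upper bounds for $\|\hat A_{\cdot k}-A_{\cdot k}\|_1$

The noise enters through a single bound, which holds for any vocabulary size. Let $\bar\Pi=\max_{j,i}\Pi_{ji}$ and $\sigma_0^2=144L(N\bar\Pi+72L)$.

**Lemma 3.** With probability at least $1-1/(nN)$,
$$\Big|\sqrt{\hat G_{bc}}-\sqrt{G_{bc}}\Big|\le\sigma_0\quad\text{for all words } b,c. \tag{4}$$

Fix $\sigma\ge\sigma_0$, and call the topics in $V=\{k:\nu_k\ge\sigma\}$ *visible*. This set is finite. Write $\Gamma_V$ for the restriction of $\Gamma$ to $V$.

**Assumption 2.** $G_{ja_k}\le\rho(\nu_k\vee\sigma)^2$ for all $j$ and $k$.

**Assumption 3.** Every principal submatrix of $\Gamma_V$ of order at most $q=\lceil512s^5/\kappa^2\rceil$ has smallest eigenvalue at least $\kappa$.

Assumption 2 says that no word co-occurs with an anchor much more often than the anchor does with itself. Assumption 3 is a quantitative form of the condition in Proposition 2, and it ignores the invisible topics. Both hold with constant $\rho$ and $\kappa$ in the standard regime, where the topics are balanced, $\lambda_{\min}(WW^\top/n)\asymp1/K$ and $\max_{j,k}A_{jk}\lesssim\min_k\alpha_k$.

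For $k\in V$, define
$$\Lambda_k=\inf_z\big\{\|z\|_1+Q^8\|\Gamma_Vz-e_k\|_\infty\big\}, \tag{5}$$
where $z\in\mathbb R^V$ is supported on the topics with $\nu_l\ge Q^2\sigma$. This is essentially the $\ell_1$ norm of one column of an approximate inverse of $\Gamma_V$. We always have $1\le\Lambda_k\le Q^8$.

**Theorem 4.** Let $\sigma\ge\sigma_0$, and let Assumptions 1–3 hold. With probability at least $1-1/(nN)$, the following statements hold.

(a) The kept components correspond to distinct visible topics, and $a_k\in\hat I_k$. Every topic with $\nu_k\ge21\omega$ is among them.

(b) For each returned topic,
$$\sup_j|\hat B_{jk}-B_{jk}|\le\delta_k:=C_1\sigma\min\Big\{Q^9,\ \ \rho^2\sqrt s\,\Lambda_k+Q^{13}\sqrt{\sigma/\nu_k}\Big\}.$$

(c) If $\theta\ge\delta_k$, then $\mathrm{supp}(\hat A_{\cdot k})\subseteq\mathrm{supp}(A_{\cdot k})$ and
$$\|\hat A_{\cdot k}-A_{\cdot k}\|_1\le2\sum_j\min\Big\{A_{jk},\frac{4\theta}{N\|W_{k\cdot}\|}\Big\}\le\frac{8\theta\,\|A_{\cdot k}\|_0}{N\|W_{k\cdot}\|}.$$
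The choice $\theta=C_1Q^9\sigma$ is valid for all topics.

**Remark.** Suppose that the entries of $A$ are $O(1/v)$, that topic $k$ has $O(v)$ words and that $N\ge vL$. Suppose also that $\|W_{k\cdot}\|^2\asymp\|W_{k\cdot}\|_1$, so that the topic has constant weight where it typically appears. With $\sigma=\sigma_0$, the bound in (c) is at most of order $(\theta/\sigma)\sqrt{vL/M_k}$. Here $M_k=N\|W_{k\cdot}\|_1$ is the expected number of tokens from topic $k$.

**Corollary 5 (Minimax rate).** Let $N\ge vL$. There is a polynomial-time estimator such that, uniformly over $\mathcal P(s,v,m)$ and with probability at least $1-1/(nN)$,
$$\|\hat A_{\cdot1}-A_{\cdot1}\|_1\lesssim\min\Big\{1,\sqrt{\frac{svL}{mN}}\Big\}.$$
If $mN\ge Cs^{50}vL$, then Algorithm 1 attains this bound for all topics at once, without being given any anchor.

This matches Theorem 1 up to a constant, including the logarithm, whenever $v/s^2$ is at least a fixed positive power of $nN$.

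## 5 Two models without full rank

Throughout this section, $A$ is any matrix with $s$-sparse rows, anchor probabilities $\alpha_k\ge\alpha$, and entries at most $\rho_0\alpha$. Algorithm 1 is run with $\theta=C_1Q^9\sigma$.

### 5.1 Infinitely many topics

Let the columns of $W$ be independent copies of a random probability vector $w$ with mean $\gamma$. Assume that
$$\mathbb E\langle z,w\rangle^2\ge\kappa_0\sum_k\gamma_kz_k^2\quad\text{for all finitely supported } z. \tag{6}$$
For example, let $w$ be a Dirichlet process with concentration $r$ and a discrete base measure $\pi$, which may itself be random. Then
$$\mathbb E[ww^\top\mid\pi]=\frac{\mathrm{diag}(\pi)+r\pi\pi^\top}{1+r}.$$
So (6) holds with $\kappa_0=1/(1+r)$, whatever the law of $\pi$. A fixed $\pi$ gives the document weights of the hierarchical Dirichlet process, and a random $\pi$ gives correlated topics.

**Corollary 6.** Assume (6). Take $\rho=4\rho_0/\kappa_0$, $\kappa=\kappa_0/4$ and $\sigma=C(L+Q^3N\alpha\sqrt L)$, and put
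$$\varepsilon_k=\Big(1+\frac{\sqrt L}{N\alpha}\Big)\sqrt{\frac{L}{n\gamma_k}}.$$
With probability at least $1-3/(nN)$, Algorithm 1 returns only distinct true topics, including all those with $\varepsilon_k\le Q^{-C}$. Each returned topic satisfies
$$\|\hat A_{\cdot k}-A_{\cdot k}\|_1\le Q^C\,\alpha\|A_{\cdot k}\|_0\,\varepsilon_k .$$

Fix $N$, $\alpha$ and $Q$, and let the topics have bounded support sizes. The error is then $O(L/\sqrt{n\gamma_k})$, which is within a factor $L$ of the rate for labelled tokens. If $\gamma_k\asymp k^{-g}$ with $g>1$, the number of topics found is at least of order $(n/L^2)^{1/g}$. Only about $n^{1/g}$ topics contribute any token to the corpus.

### 5.2 More topics than documents

Let $W_{ki}=Z_{ki}/\sum_lZ_{li}$, where the $Z_{ki}$ are i.i.d. in $[0,\beta]$, with mean and variance in $[1/2,1]$.

**Corollary 7.** Take $\rho=32s\rho_0$, $\kappa=2^{-10}$ and $\sigma^2=CQ\beta LN\alpha/K$. Suppose that $\|A_{\cdot k}\|_0\le\rho_0/\alpha$ for all $k$, that $N\alpha\ge KL$, and that
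$$Q^C\beta^2\log K\le n\le K .$$
With probability at least $1-1/(nN)-1/K$, Algorithm 1 returns exactly the $K$ topics, and
$$\max_k\|\hat A_{\cdot k}-A_{\cdot k}\|_1\le Q^C\sqrt{\frac{\beta\,\|A\|_0\,L}{nN}}.$$

If $Z_{ki}$ is uniform on $\{0,2\}$ and $s,\rho_0$ are bounded, then $K$ can be exponential in $n$. Flat Dirichlet weights are also covered. They arise from exponential variables, all of which lie below $\beta=3\log K$ with probability at least $1-1/K$. Conditioning on this event preserves independence, so $Q^C\log^3K$ documents suffice.

## 6 Practical aspects of the algorithm

**Running time.** Words absent from the corpus have zero rows in $\hat G$ and play identical roles, so they can be merged into one variable. Algorithm 1 therefore solves $O((nN)^3)$ linear programs of polynomial size, even when $p=\infty$.

**Choice of $\sigma$.** Put $\hat\sigma^2=144L(4\max_{j,i}Y'_{ji}+216L)$. On the event constructed in the proof of Lemma 3, we have $\sigma_0\le\hat\sigma\lesssim\sigma_0$. A larger $\sigma$ exempts more rare topics from Assumption 3, as in Corollary 6.

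## 7 Conclusion

Row sparsity removes the need for a full-rank topic-document matrix. Each topic can then be learned at a rate set by its own share of the corpus, however many other topics there are.

Some questions remain open. The powers of $Q$ are large and have not been optimized, and the procedure does not adapt to $s$, $\rho$ or $\kappa$. The $\ell_1$ bound is shown to be optimal only for roughly flat topics. For infinitely many topics, the bound of Corollary 6 stops improving with $N$ once $N\alpha\gtrsim\sqrt L$. Finally, summing our bounds loses a factor $\sqrt s$ against the aggregate rate of Bing et al. (2020b). Theorem 1 shows that this loss is unavoidable for an individual topic, but it does not address the sum.

## Appendix A. Proofs

### A.1 Notation and basic facts

Let $\lambda_c=\frac N2\Pi_{c\cdot}=\sum_kB_{ck}u_k$ and $\ell_c=\|\lambda_c\|$, so that $G_{bc}=\langle\lambda_b,\lambda_c\rangle$. Assumption 1 and the nonnegativity of $\Gamma$ give
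$$B_{ck}\le\rho\nu_k,\qquad \|B_{c\cdot}\|\le\ell_c\le\|B_{c\cdot}\|_1\le\sqrt s\,\ell_c. \tag{7}$$
Both $\|\lambda_c-B_{ck}u_k\|$ and $|\ell_c-B_{ck}|$ are at most $\sum_{l\ne k}B_{cl}$. Hence, if $\ell_c>0$,
$$\Big\|\frac{\lambda_c}{\ell_c}-u_k\Big\|\le\frac2{\ell_c}\sum_{l\ne k}B_{cl}. \tag{8}$$

On the event (4), we have
$$\ell_c\vee\sigma\le\hat\ell_c\le\ell_c+2\sigma \tag{9}$$
and $|\hat G_{ab}-G_{ab}|\le\sigma(2\sqrt{G_{ab}}+\sigma)\le3\sigma(\hat\ell_a\hat\ell_b)^{1/2}$. If $\hat\ell_a,\hat\ell_b\ge28\sigma/\kappa$, then $\ell_a\ell_b/(\hat\ell_a\hat\ell_b)$ lies in $[1-4\kappa/28,\,1]$. Therefore
$$\Big|\frac{\hat G_{ab}}{\hat\ell_a\hat\ell_b}-\frac{G_{ab}}{\ell_a\ell_b}\Big|\le\frac{3\kappa}{28}+\frac{4\kappa}{28}=\frac\kappa4. \tag{10}$$

Let $t^{(j)}$ be the true representation of word $j$. It has entry $A_{jk}/\alpha_k$ at $a_k$ and is zero elsewhere. For $t\in\mathcal F_j$, define the error $\Delta\in\mathbb R^V$ by
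$$\Delta_k=\sum_ct_cB_{ck}-B_{jk},\qquad k\in V .$$

### A.2 Proof of Theorem 1

We test one model against a mixture of alternatives by the second moment method (Tsybakov, 2009, Chapter 2). Put $r=s-1$, $d=\lfloor v/r\rfloor\ge2$ and $M=4mN$.

*The null model.* There are $s$ topics. Topic 1 is uniform on $v$ words of its own. Each topic $l\ge2$ is uniform on a private set $P_l$ of $d$ words together with $v-d$ words shared by these $r$ topics.

There are $4m$ *blended* documents, with weight $1/2$ on topic 1 and $1/(2r)$ on each other topic. Call their word distribution $\pi$. Each remaining document contains a single topic $l\ge2$, and each such topic receives at least $4m$ of them.

*The alternatives.* Fix $\varepsilon\le1/2$. For $\xi\in\prod_{l\ge2}P_l$, let $h_l^\xi$ equal $-1/v$ at $\xi_l$, equal $1/(v(d-1))$ on the rest of $P_l$, and vanish elsewhere. Replace topic 1 by
$$A^\xi_{\cdot1}=\frac1{1+\varepsilon}\Big[A_{\cdot1}+\frac\varepsilon r\sum_{l\ge2}\big(A_{\cdot l}+h^\xi_l\big)\Big].$$
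Change the weights of the blended documents to $(1+\varepsilon)/2$ and $(1-\varepsilon)/(2r)$. The word $\xi_l$ is still an anchor of topic $l$. The blended documents now have distribution $\pi^\xi=\pi+\frac{\varepsilon}{2r}\sum_lh_l^\xi$, and the other documents are unchanged. Moreover,
$$\|A^\xi_{\cdot1}-A_{\cdot1}\|_1=\frac{2\varepsilon}{1+\varepsilon}\ge\frac{4\varepsilon}3 .$$

*Membership in the class.* The conditions on $A$ and on $\|W_{k\cdot}\|$ follow from the construction. For distinct $l,l'\ge2$ we have $\Gamma_{1l}\le1/(2r)$ and $\Gamma_{ll'}\le1/(4r^2)$, so the off-diagonal row sums are at most $1/2$. Also $\Pi_{ji}\le1/v$, and $v^{-1}\sum_i\Pi_{a_ki}\le2\sum_i\Pi_{a_ki}^2$ for every $k$. Thus $G_{ja_k}\le2\nu_k^2$.

*Indistinguishability.* The inner product $\langle h_l^\xi,h_l^{\xi'}\rangle$ is at most $2/v^2$ if $\xi_l=\xi'_l$, and it is negative otherwise. Since $\pi_j=1/(2rv)$ on $P_l$,
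$$\sum_j\frac{\pi_j^\xi\pi_j^{\xi'}}{\pi_j}\le1+\frac{\varepsilon^2}{rv}\,\#\{l:\xi_l=\xi_l'\}.$$
Put $x=M\varepsilon^2/(rv)$. The chi-square divergence of the uniform mixture over $\xi$ from the null satisfies
$$1+\chi^2\le\Big(1+\frac{e^x-1}d\Big)^r .$$
Choose $\varepsilon^2=\min\{1/4,\ rv\log(1+d/(2r))/M\}$. Then $\chi^2\le e^{1/2}-1<1$, so the total variation distance is at most $1/2$.

Every estimator therefore has error at least $2\varepsilon/3$, with probability at least $1/4$, under one of the models. The bounds $r\ge s/2$ and $\log(1+d/(2r))\ge\frac14\log(1+v/s^2)$ complete the proof. ∎

### A.3 Proof of Lemma 3

The matrices $Y$ and $Y'$ are independent, with $\mathbb EY_{ci}=\mathbb EY'_{ci}=\lambda_{ci}$. Put $x=4L$ and $H=N\bar\Pi+18x$. We apply Lemma 11 three times, each time with a union bound.

First, $|\sqrt{Y'_{ci}}-\sqrt{\lambda_{ci}}|\le3\sqrt x$ for all $c,i$, except with probability $nNe^{-x}$. In that case all $Y'_{ci}$ and $\lambda_{ci}$ are at most $H$.

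Second, $G'_{bc}=\sum_iY'_{bi}\lambda_{ci}$ is a sum of independent variables in $[0,H]$, one for each token, with mean $G_{bc}$. Since $\sum_{b,c}G_{bc}=nN^2/4$, we have $|\sqrt{G'_{bc}}-\sqrt{G_{bc}}|\le3\sqrt{xH}$ for all $b,c$, except with probability $nN^2e^{-x}/2$.

Third, condition on a value of $Y'$ in the first event. The same argument compares $\sum_iY'_{bi}Y_{ci}$ with its conditional mean $G'_{bc}$, with the same failure probability.

The total failure probability is at most $2nN^2e^{-x}\le1/(nN)$, and the total deviation is at most $6\sqrt{xH}=\sigma_0$. Averaging with the transpose preserves the bound. ∎

### A.4 Proof of Theorem 4

We work on the event (4) and use Lemmas 8–10 below.

*Part (a).* For $c\in U$, let $k(c)$ index a largest entry of $B_{c\cdot}$. Suppose that $\hat\ell_c\ge20Q\tau$. By Lemma 9, $\ell_c\ge B_{c,k(c)}\ge19Q\tau$. Then (7) shows that $k(c)$ is visible, and (8) gives $\|\lambda_c/\ell_c-u_{k(c)}\|\le\kappa/9$.

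For two such words, (10) yields
$$\Big|\frac{\hat G_{cc'}}{\hat\ell_c\hat\ell_{c'}}-\Gamma_{k(c)k(c')}\Big|\le\frac{2\kappa}9+\frac\kappa4<\frac\kappa2 .$$
Assumption 3 gives $\Gamma_{kl}\le1-\kappa$ for distinct visible topics. Hence $c$ and $c'$ are far exactly when $k(c)\ne k(c')$, and the components in Step 2 are the level sets of $k(\cdot)$.

If the component of topic $k$ is kept, then $\rho\nu_k\ge21\omega-s\tau$, so $\nu_k\ge20Q\tau$. Since $a_k\in U$, the component contains $a_k$. It contains no anchor of another topic. Conversely, if $\nu_k\ge21\omega$, then the component of $a_k$ is kept.

*Part (b).* Let $t\in\mathcal F_j^*$, and let $z$ be as in (5). Lemmas 8 and 10 give
$$|\Delta_k|\le|z^\top\Gamma_V\Delta|+\|\Gamma_Vz-e_k\|_\infty\|\Delta\|_1\le26\rho\sqrt s\,\sigma\|z\|_1+32\omega\|\Gamma_Vz-e_k\|_\infty .$$
Optimizing over $z$, or taking $z=0$, we obtain
$$|\Delta_k|\le D_k:=\min\{C\rho\sqrt s\,\Lambda_k\sigma,\ 32\omega\}. \tag{11}$$

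We first bound $\hat B_{jk}$ from above. The vector $t^{(c)}$ lies in $\mathcal F_c^*$, and the only word of $\hat I_k$ on which it can be nonzero is $a_k$. Hence $\phi_c\le(A_{ck}/\alpha_k)\hat\ell_{a_k}\le(1+2\sigma/\nu_k)B_{ck}$. By (11),
$$\hat B_{jk}\le(1+2\sigma/\nu_k)(B_{jk}+D_k)\le B_{jk}+2\rho\sigma+2D_k. \tag{12}$$

For the lower bound, take $t\in\mathcal F^*_{a_k}$ and put $\zeta=\sum_{b\notin\hat I_k}t_bB_{bk}$. Since $\hat\ell_b\ge B_{bk}$, (11) gives
$$\sum_{b\in\hat I_k}t_b\hat\ell_b\ge\nu_k-D_k-\zeta. \tag{13}$$
A word $b\in U\setminus\hat I_k$ has $\hat\ell_b<20Q\tau$ or $k(b)\ne k$. In both cases $B_{bk}\le20Q\tau$, so $\zeta\le20QR\tau\le20\omega$.

This bound on $\zeta$ can be improved. Step 3 gives $\langle t,\hat\ell\rangle\le\hat\ell_{a_k}+12\omega\le\nu_k+13\omega$. Subtracting (13), we find $\sum_{b\notin\hat I_k}t_b\hat\ell_b\le65\omega$. The last inequality of Lemma 9 gives
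$$B_{bk}^2\le20Q\tau\cdot9\rho\hat\ell_b^2/\nu_k\le180\,\omega\hat\ell_b^2/\nu_k\qquad\text{for } b\in U\setminus\hat I_k .$$
Therefore
$$\zeta\le\zeta_k:=\min\big\{20\omega,\ 65\omega\sqrt{180\omega/\nu_k}\big\}.$$
It follows that $\phi_{a_k}\ge\nu_k-D_k-\zeta_k$. Since $t^{(j)}\in\mathcal F_j^*$,
$$\hat B_{jk}\ge(A_{jk}/\alpha_k)\,\phi_{a_k}\ge B_{jk}-\rho(D_k+\zeta_k).$$
Together with (12) and $\omega=6000Q^8\sigma$, this proves (b).

*Part (c).* The vector $y=(\hat B_{\cdot k}-\theta)_+$ satisfies $0\le B_{jk}-y_j\le\min(B_{jk},2\theta)$. This gives the inclusion of supports. After normalization, the $\ell_1$ error is at most $2\|y-B_{\cdot k}\|_1/\|B_{\cdot k}\|_1$. Finally, $\|B_{\cdot k}\|_1=\frac N2\|W_{k\cdot}\|$. ∎

### A.5 Lemmas used in the proof of Theorem 4

These lemmas hold on the event (4), under the assumptions of Theorem 4. Put $\eta=26\rho R^2\sigma$.

**Lemma 8.** We have $t^{(j)}\in\mathcal F_j$. For every $t\in\mathcal F_j$ and $l\in V$,
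$$|(\Gamma_V\Delta)_l|\le8\rho\sqrt s\,\sigma+\frac{16R\sigma^2}{\nu_l}+\frac{2\rho R^2\sigma^2}{\nu_l}.$$
The last term is absent if all topics are visible. The right side is always at most $\eta$, and it is at most $26\rho\sqrt s\,\sigma$ if $\nu_l\ge Q^2\sigma$.

*Proof.* Let $t\ge0$ with $\|t\|_1\le R$. By (4) and the triangle inequality for the $t$-weighted Euclidean norm,
$$\Big|\sqrt{(\hat Gt)_b}-\sqrt{(Gt)_b}\Big|\le\sigma\sqrt R .$$
Since $Gt^{(j)}=G_{\cdot j}$ and $\|t^{(j)}\|_1\le R$, it follows that $t^{(j)}\in\mathcal F_j$.

It also follows that every $t\in\mathcal F_j$ satisfies $|\sqrt{(Gt)_b}-\sqrt{G_{bj}}|\le4\sigma\sqrt R$. Taking $b=a_l$ and using Assumption 2,
$$|(Gt)_{a_l}-G_{a_lj}|\le8\rho\sqrt s\,\sigma\nu_l+16R\sigma^2 .$$

The difference on the left equals $\sum_kd_kG_{a_la_k}$, where $d_k=(\sum_ct_cA_{ck}-A_{jk})/\alpha_k$. We have $\|d\|_1\le R^2+R\le2R^2$. The visible topics contribute $\nu_l(\Gamma_V\Delta)_l$ to this sum. By Assumption 2, the others contribute at most $2\rho R^2\sigma^2$ in absolute value. ∎

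**Lemma 9.** The set $U$ contains every $a_k$. For $c\in U$, all entries of $B_{c\cdot}$ other than $B_{c,k(c)}$ are smaller than $\tau$. Moreover,
$$\hat\ell_c\le B_{c,k(c)}+s\tau,\qquad \big|\hat\ell_c-\|B_{c\cdot}\|_1\big|\le s\tau,\qquad B_{ck}\nu_k\le9\rho\hat\ell_c^2\ \text{ for all }k .$$

*Proof.* We first show that a word with two large entries is mixed. Let $k,l$ index the two largest entries of $B_{j\cdot}$, and suppose that the smaller one, $\mu$, is at least $\tau$. By (7), $\nu_k,\nu_l\ge\tau/\rho\ge28\sigma/\kappa$. So $a_k$ and $a_l$ are far, by Assumption 3 and (10).

For every topic $k'$,
$$B_{jk'}\le t^{(j)}_{a_{k'}}\hat\ell_{a_{k'}}\le B_{jk'}+2\rho\sigma .$$
Since $2\rho\sigma\le\mu$, the vector $t^{(j)}$ satisfies (3), and $j$ is mixed. With (7) and (9), this gives the claim on the entries and the first two inequalities.

Next we show that anchors are not mixed. Suppose that $j=a_k$ satisfies (3) for some $a,b,t,\mu$. Then $\hat\ell_a,\hat\ell_b\ge\tau/R\ge28\sigma/\kappa$. By (10), the unit vectors $\lambda_a/\ell_a$ and $\lambda_b/\ell_b$ are at distance at least $\sqrt{\kappa/2}$. One of them, say the second, is therefore at distance at least $\frac12\sqrt{\kappa/2}$ from $u_k$.

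Since $t_b\ell_b\ge\frac{13}{14}\mu$, inequality (8) gives $t_b\sum_{l\ne k}B_{bl}\ge\mu\sqrt\kappa/7$. Hence some $l\ne k$ satisfies $t_bB_{bl}\ge\mu\sqrt\kappa/(7s)$. This exceeds $R\rho\sigma$, so $l$ is visible by (7). As $B_{jl}=0$,
$$\|\Delta\|\ge\Delta_l\ge\frac{\mu\sqrt\kappa}{7s}. \tag{14}$$

Let $S$ consist of $k$ and the topics of $a$ and $b$, so that $|S|\le2s+1$. By (3) and (7), the entries of $\Delta$ outside $S$ have total absolute value at most $2s^{3/2}\mu$. With (14), this gives
$$\|\Delta\|_1\le\sqrt{2s+1}\,\|\Delta\|+2s^{3/2}\mu\le16s^{5/2}\kappa^{-1/2}\|\Delta\| .$$
Lemmas 8 and 12 now yield $\|\Delta\|\le32s^{5/2}\kappa^{-3/2}\eta$. By (14), $\mu\le224s^{7/2}\kappa^{-2}\eta\le5824Q^6\sigma<\tau$. This contradicts $\mu\ge\tau$.

Anchors also pass the second test in Step 1, because
$$\sqrt{\hat G_{ba_k}}\le\sqrt\rho\,(\nu_k\vee\sigma)+\sigma\le2\sqrt\rho\,\hat\ell_{a_k}.$$
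Finally, any word $c$ that passes this test satisfies $B_{ck}\nu_k\le G_{ca_k}\le(2\sqrt\rho\,\hat\ell_c+\sigma)^2\le9\rho\hat\ell_c^2$. ∎

**Lemma 10.** We have $t^{(j)}\in\mathcal F_j^*$, and every $t\in\mathcal F_j^*$ satisfies $\|\Delta\|_1\le32\omega$.

*Proof.* Let $t\in\mathcal F_j$ be supported on $U$. By Lemma 9 and (7), its cost differs from $\sum_{k\in V}\sum_ct_cB_{ck}$ by at most $Rs\tau+R^2\sigma\le2\omega$. The same holds for $t^{(j)}$, so
$$\Big|\langle t-t^{(j)},\hat\ell\rangle-\sum_{k\in V}\Delta_k\Big|\le4\omega. \tag{15}$$

We claim that, for any $y\ge\omega$,
$$\sum_k\Delta_k\le y\quad\text{implies}\quad\|\Delta\|_1\le2y. \tag{16}$$
At most $s$ entries of $\Delta$ are negative, so $\|\Delta\|_1\le y+2\sqrt s\|\Delta\|$. If $\|\Delta\|_1>2y$, then $\|\Delta\|_1\le4\sqrt s\|\Delta\|$. Lemmas 8 and 12 would then give $\|\Delta\|_1\le32s\eta/\kappa\le\omega$, a contradiction. This proves (16).

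For a vector of least cost, (15) and (16) give $\|\Delta\|_1\le8\omega$. By (15) again, the cost of $t^{(j)}$ exceeds the least cost by at most $12\omega$. Thus $t^{(j)}\in\mathcal F_j^*$. For any $t\in\mathcal F_j^*$, (15) gives $\sum_k\Delta_k\le16\omega$, and (16) completes the proof. ∎

### A.6 Proofs of the corollaries

**Proof of Corollary 5.** Take $\rho=2$, $\kappa=1/2$ and $\sigma^2=144\cdot73\,LN/v\ge\sigma_0^2$. By diagonal dominance, $\Gamma\succeq I/2$ and each row of $\Gamma^{-1}$ has $\ell_1$ norm at most 2. So Assumptions 1–3 hold. Every $\nu_k$ is at least $\nu:=N\sqrt m/(4v)$, and $\sigma/\nu\asymp\sqrt{vL/(mN)}$.

The first claim is trivial if $\nu<\sqrt s\,\sigma$. Otherwise all topics are visible, and Lemma 8 gives $|\Delta_1|\le96\sqrt s\,\sigma$ on $\mathcal F_j$. Let $T_j=\max\{t_1:t\in\mathcal F_j\}$ and $\zeta=96\sqrt s\,\sigma/\nu$. Since $t^{(j)}\in\mathcal F_j$ and $t_1\nu_1\le B_{j1}+\Delta_1$,
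$$A_{j1}/\alpha_1\le T_j\le A_{j1}/\alpha_1+\zeta .$$
Normalizing $(T-\zeta)_+$ gives an $\ell_1$ error of at most $2\cdot3v\cdot\zeta\alpha_1\le6\zeta$.

If $mN\ge Cs^{50}vL$, then $\nu\ge21\omega$, $\Lambda_k\le2$ and $\delta_k\lesssim\sqrt s\,\sigma$ for all $k$. Apply Theorem 4 with $\theta$ a large constant multiple of $\sqrt s\,\sigma$. ∎

**Proof of Corollary 6.** Let $d_0=C'qL/\kappa_0$ for a large constant $C'$. The set $\mathcal K=\{k:n\gamma_k\ge d_0\}$ has at most $n$ elements. By Lemma 11 with $x=4L$, except with probability $1/(nN)$,
$$\|W_{k\cdot}\|^2\le\|W_{k\cdot}\|_1\le2(n\gamma_k\vee d_0)\quad\text{for all }k .$$

For $T\subseteq\mathcal K$ with $|T|\le q$, put $y_i=(W_{ki}/\sqrt{n\gamma_k})_{k\in T}$. Then $\|y_i\|^2\le1/d_0$, and (6) gives $\sum_i\mathbb Ey_iy_i^\top\succeq\kappa_0I$. By Lemma 13, $\sum_iy_iy_i^\top\succeq(\kappa_0/2)I$ for all such $T$, except with probability $qn^qe^{-\kappa_0d_0/8}\le1/(nN)$.

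On these events, the cosine matrix of each such $T$ has eigenvalues at least $\kappa_0/4$. For $k\in\mathcal K$ we also have $\|W_{k\cdot}\|^2\ge\kappa_0n\gamma_k/2$. For all $j$ and $k$,
$$G_{ja_k}\le\tfrac{N^2}4\rho_0\alpha\,\alpha_k\|W_{k\cdot}\|_1 .$$
If $k\in\mathcal K$, this is at most $\rho\nu_k^2$. Otherwise it is at most $N^2\rho_0^2\alpha^2d_0/2<\sigma^2$, and taking $j=a_k$ shows that $k$ is invisible.

Thus Assumptions 1–3 hold. Also $\sigma\ge\sigma_0$, because $\bar\Pi\le\rho_0\alpha$. Apply Theorem 4 conditionally on $W$. ∎

**Proof of Corollary 7.** We use Chernoff's bound and Lemma 13, with a union bound over at most $K^q$ sets. Since $K\ge n\ge Cq^2\beta^2\log K$, with probability at least $1-1/K$,
$$\frac K4\le\sum_lZ_{li}\le2K,\qquad \sum_iZ_{ki}^2\le4n,\qquad Z_{T\cdot}Z_{T\cdot}^\top\succeq\frac n4I$$
for all $i$, all $k$ and all $T$ with $|T|\le q$.

Hence $W_{T\cdot}W_{T\cdot}^\top\succeq nI/(16K^2)$ and $\|W_{k\cdot}\|^2\le64n/K^2$. This gives Assumption 3 with $\kappa=2^{-10}$. It also gives $G_{ja_k}\le\ell_j\nu_k\le32s\rho_0\nu_k^2$, which is Assumption 2.

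Next, $\bar\Pi\le4s\rho_0\alpha\beta/K$, so $\sigma\ge\sigma_0$. Moreover $\nu_k^2/\sigma^2\gtrsim n/(Q\beta)$, so $\nu_k\ge21\omega$ for all $k$. Theorem 4 therefore returns all topics, each with error at most a constant times $Q^{10}\rho_0\sqrt{\beta LK/(\alpha nN)}$. Finally, $K/\alpha\le\rho_0\|A\|_0$. ∎

### A.7 Auxiliary lemmas

**Lemma 11.** Let $S$ be a sum of independent variables in $[0,1]$, with mean $\mu$. For $x\ge1$,
$$\mathbb P\big\{|\sqrt S-\sqrt\mu|>3\sqrt x\big\}\le2(\mu\wedge1)e^{-x}.$$

*Proof.* Chernoff's bound for either tail at level $y$ has exponent $y\log(y/\mu)-y+\mu\ge(\sqrt y-\sqrt\mu)^2$. This settles the case $\mu\ge1$. If $\mu<1$, the event implies $S>9x$, which has probability at most $(e\mu/(9x))^{9x}\le\mu e^{-x}$. ∎

The next lemma is Maurey's sampling argument, in the form used by Oliveira (2016).

**Lemma 12.** Let Assumption 3 hold. Suppose that $\|\Gamma_V\Delta\|_\infty\le\eta$ and $\|\Delta\|_1\le h\|\Delta\|$, where $2h^2\le\kappa q$. Then $\|\Delta\|\le2h\eta/\kappa$.

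*Proof.* We may assume $\Delta\ne0$. Let $X$ be the average of $q$ independent vectors, each equal to $\|\Delta\|_1\,\mathrm{sign}(\Delta_k)e_k$ with probability $|\Delta_k|/\|\Delta\|_1$. Then $X$ is $q$-sparse and has mean $\Delta$. Hence
$$\kappa\|\Delta\|^2\le\mathbb E\,X^\top\Gamma_VX\le\Delta^\top\Gamma_V\Delta+\frac{\|\Delta\|_1^2}{q}\le h\eta\|\Delta\|+\frac\kappa2\|\Delta\|^2 .$$
Rearranging gives the claim. ∎

**Lemma 13 (Matrix Chernoff bound; Tropp, 2012).** Let $y_1,\dots,y_n$ be independent vectors of dimension at most $q$. Suppose that $\|y_i\|^2\le H$ and $\sum_i\mathbb Ey_iy_i^\top\succeq\mu I$. Then
$$\mathbb P\Big\{\lambda_{\min}\Big(\sum_iy_iy_i^\top\Big)\le\mu/2\Big\}\le q\,e^{-\mu/(8H)}.$$
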